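# Optimal Tail Exponents for Estimating the Constant Additive Error of a Complex Harmonizable Stable Process

Claude

*Autonomous unpublished manuscript*

***Abstract*—**A complex band-limited harmonizable symmetric α-stable process, 0<α<2, is sampled with an unknown complex constant added to it. Linear estimators of this constant have no moment of order α. We ask how light the tail of the estimation error can be made. Suppose that the spectral density is of order $|u|^\beta$ at the origin, with β>−1, and that $N$ equally spaced observations are taken without aliasing. The minimax probability of an error larger than $xN^{-(1+\beta)/\alpha}$ is then of order $x^{-\alpha-(1+\beta)/2}$, uniformly in $x\ge1$ and in $N$ above a fixed threshold. This order is attained by Jackson smoothing followed by a least squares filter. If the sample size is a stopping time with mean at most $2N$, and β>−1/2, the optimal exponent becomes α+1+β. For β=0, a bounded mean square error is therefore possible exactly when α>3/2 with fixed instants, and exactly when α>1 with a stopping rule. For an arbitrary even band-limited spectral density, an integral test gives the moments attainable with fixed instants.

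***Keywords*—**Stable processes, additive error, Jackson kernel, tail exponent, minimax estimation, sequential sampling.

## I. INTRODUCTION

Harmonizable symmetric α-stable (SαS) processes model stationary signals of infinite variance through their frequency content; see [1]-[3]. We work with

$$Z(t)=\int e^{itu}\,d\xi(u),\qquad 0<\alpha<2, \tag{1}$$

where ξ is a complex SαS process with independent isotropic increments. Its law is given by

$$E\exp\Big(i\,\mathrm{Re}\int g\,d\xi\Big)=\exp\Big(-C_\alpha\int|g|^\alpha\phi\,du\Big),$$

where the spectral density φ satisfies $0<\int\phi<\infty$. Estimators of φ are studied in [2] and [4].

The paper [5] estimates φ when only $X_t=a+Z(t)$ is available, at instants $n\tau$, and $a$ is an unknown constant. As in that paper, we exclude aliasing by assuming that φ vanishes outside $[-\Omega,\Omega]$ with $\tau\Omega<\pi$. We take τ as the unit of time. Since the process is complex, $a$ ranges over $\mathbb C$.

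The constant itself is estimated in [6] and [7], which are the closest earlier works. They average the observations with a Jackson kernel, and show that the rate depends on the behavior of φ at the origin. The analogous fact for finite variance is classical [8]. We describe this behavior by the following hypothesis.

**(h)** There are $\beta>-1$, $0<\delta\le1$ and $c_1,c_2>0$ such that $c_1|u|^\beta\le\phi(u)\le c_2|u|^\beta$ for $0<|u|\le\delta$.

Put $\gamma=1+\beta$ and $s_N=N^{-\gamma/\alpha}$. A suitable Jackson average of $N$ observations has an error of order $s_N$. However, the error of a linear estimator is stable. Its tail decreases only as $x^{-\alpha}$, and its mean square is infinite for every $N$.

Our question is whether this heavy tail belongs to the estimator or to the problem. With independent stable errors it belongs to the estimator, since the median has as many moments as desired once $N$ is large. To our knowledge, the question has not been considered for (1). We prove that under (h), uniformly in $N\ge N_0$ and $x\ge1$,

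$$\inf_{\tilde a}\sup_{a\in\mathbb C}P_a(|\tilde a-a|>xs_N)\asymp x^{-\alpha-\gamma/2}. \tag{2}$$

The infimum is over all estimators based on $X_0,\dots,X_{N-1}$. Thus the rate $s_N$ cannot be improved. The tail exponent can be improved, by exactly $\gamma/2$, and further observations do not increase it.

Now let the observer stop after a data-dependent number $T$ of observations, with $\sup_aE_aT\le2N$. For $\beta>-1/2$ we prove that

$$\inf_{T,\tilde a}\sup_{a\in\mathbb C}P_a(|\tilde a-a|>xs_N)\asymp x^{-\alpha-\gamma}. \tag{3}$$

Finally, let φ be even, without assuming (h), and let $p>\alpha$. Then some estimator based on finitely many fixed instants has a $p$-th error moment bounded in $a$ if and only if

$$\int|u|^{-2(p-\alpha)}\phi(u)\,du<\infty. \tag{4}$$

The two exponents have an informal explanation. A path of $Z$ is a sum of sinusoids. One of amplitude $xs_N$ and frequency $v$ can be separated from $a$ only when its curvature is visible, that is, when $x(Nv)^2\gg1$. Its slope is already visible when $xN|v|\gg1$, and this warns a sequential observer to continue.

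Section II constructs the estimator. Section III bounds its tail, for fixed and for random sample sizes. Section IV proves the matching lower bounds, and Section V concludes.

## II. ESTIMATOR CONSTRUCTION

We use the LePage representation of stable integrals [3]. Let ν be the rotation invariant measure on $\mathbb C\setminus\{0\}$ with $\nu(|A|>t)=t^{-\alpha}$. With a suitable normalization of $C_\alpha$,

$$Z(t)=\sum Ae^{itv}$$

in law, where the points $(A,v)$ form a Poisson process of intensity $\nu(dA)\phi(v)dv$. The sum is taken in decreasing order of $|A|$.

Below, $C$ and $c$ are positive constants that do not depend on $N$, $x$ or $a$, and $\|\cdot\|$ is the Euclidean norm. For $|z|=1$ we write $w=w(z)=|1-z|$.

Fix integers $k,m$ and define $M,N_0$ by

$$2k>\gamma/\alpha,\qquad m\ge1+4(1+\gamma/\alpha)^2,\qquad M=m(m+4),\qquad N_0=M+2k. \tag{5}$$

For $N\ge N_0$, let $L=\lfloor N/N_0\rfloor$. The Jackson kernel and the smoothed observations are

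$$H(u)=\Big(\frac1L\sum_{n=0}^{L-1}e^{inu}\Big)^{2k}=\sum_nh_ne^{inu},\qquad Y_j=\sum_nh_nX_{jL+n},\quad0\le j\le M.$$

Only $X_0,\dots,X_{N-1}$ are used. We have $Y_j=a+s_LU_j$, where in law

$$U_j=\sum Az^j. \tag{6}$$

Here the points $(A,z)$ are Poisson with intensity $\nu\otimes\mu$, and μ is the image of $L^\gamma|H(u)|^\alpha\phi(u)du$ under $u\mapsto e^{iLu}$.

**Lemma 1.** Under (h), there are a constant $B$ and a nonzero absolutely continuous measure $\mu_0$ on the unit circle, both independent of $L$, such that

$$\mu(w\le t)\le Bt^\gamma\quad(t>0),\qquad\mu\ge\mu_0. \tag{7}$$

**Proof.** By (h) and integrability, $\int_{|u|\le\rho}\phi\le C\rho^\gamma$ for every $\rho>0$. If $w(e^{iLu})\le t$ and $|u|\le\pi$, then $|H(u)|\le\min(1,\rho/|u|)^{2k}$ with $\rho=\pi t/(2L)$. Hence

$$\mu(w\le t)\le CL^\gamma\sum_{j\ge0}2^{-2k\alpha j}(2^{j+1}\rho)^\gamma\le Bt^\gamma.$$

For $|u|\le\delta/L$ we have $|H(u)|\ge(2/\pi)^{2k}$. So μ dominates $c|v|^\beta dv$ on the arc $\{e^{iv}:|v|\le\delta\}$. ∎

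We identify $q\in\mathbb C^{d+1}$ with the polynomial $\sum q_l\zeta^l$. It acts on $y\in\mathbb C^{M+1}$ by $(qy)_j=\sum_lq_ly_{j+l}$. For $0\le d<M$, let $D_d(y)$ be the matrix defined by

$$(D_d(y)q)_j=(qy)_{j+1}-(qy)_j,\qquad0\le j<M-d,$$

and let $\sigma_d(y)=\min_{\|q\|=1}\|D_d(y)q\|$.

We choose the filter which preserves constants and makes the smoothed sequence as flat as possible:

$$\hat q=\arg\min_{q(1)=1}\|D_m(Y)q\|,\qquad\hat a_N=\sum_{l=0}^m\hat q_lY_l,\qquad R_N=\frac{\|D_m(Y)\hat q\|}{\sigma_m(Y)}. \tag{8}$$

Lemma 5 will show that $\sigma_m(Y)>0$ almost surely, so $\hat q$ is unique. The construction requires only an upper bound on $\gamma/\alpha$. The statistic $R_N$ will be used in the stopping rule.

The minimization in (8) is that of Capon's filter [9], applied to differences. Comparing a fitted filter with an ideal one that annihilates sinusoids is an idea of Juditsky and Nemirovski [10], who treated Gaussian white noise. The next two lemmas adapt it to our setting.

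For $r\in\{1,2\}$, define

$$G_{d,r}(y)=\min_{q\in\mathbb C^{d+1},\ q(1)=1}\Big\{|(qy)_0|+\big(\|q\|+\|D_d(y)q\|\big)^r\Big\},$$

$$S=\sigma_m+1/\sigma_m,\qquad S'=\sigma_{m-1}+1/\sigma_{m+1}.$$

When the argument is omitted, it is $U$. Note that $S\ge2$. Also, $q(1)=1$ forces $\|q\|\ge M^{-1/2}$, so $G_{d,r}\ge1/M$.

**Lemma 2.** If $\sigma_m>0$, then

$$|\hat a_N-a|\le Cs_NSG_{m,2},\qquad|\hat a_N-a|\le Cs_NR_NSG_{m,1},\qquad R_N^2\le S^2G_{m,2}.$$

**Proof.** Replacing $Y$ by $U$ changes neither $\hat q$ nor $R_N$. Moreover $\hat a_N-a=s_L(\hat qU)_0$ and $s_L\le Cs_N$. Write $D=D_m(U)$ and take any $q\in\mathbb C^{m+1}$ with $q(1)=1$. Then

$$(q\hat qU)_0-(\hat qU)_0=\sum_lq_l\big((\hat qU)_l-(\hat qU)_0\big).$$

Since $M\ge2m$, each bracket is a sum of entries of $D\hat q$. The same identity holds with $q$ and $\hat q$ exchanged, and the two filters commute. Therefore

$$|(\hat qU)_0|\le|(qU)_0|+C\big(\|q\|\,\|D\hat q\|+\|\hat q\|\,\|Dq\|\big).$$

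By definition, $\|D\hat q\|=\sigma_mR_N\le\|Dq\|$ and $M^{-1/2}\le\|\hat q\|\le R_N$. The last bracket is thus at most $\|q\|\|Dq\|+\|Dq\|^2/\sigma_m$. It is also at most $R_N(\sigma_m\|q\|+\|Dq\|)$. Minimizing over $q$ gives the first two inequalities. The third follows from $R_N\le\|Dq\|/\sigma_m$. ∎

**Lemma 3.** Let $y'_j=y_j+Az^j$, where $|z|=1$ and $z\ne1$. For $1\le d\le m+1$,

$$\sigma_d(y')\le C_0\,\sigma_{d-1}(y),\qquad G_{d,r}(y')\le C_0\,w^{-r}G_{d-1,r}(y),\qquad S(y')\le C_0S'(y),$$

where $C_0$ depends only on $M$.

**Proof.** For $q\in\mathbb C^d$, put $\tilde q(\zeta)=(\zeta-z)q(\zeta)$. Then $\|\tilde q\|\le2\|q\|$, and solving recursively for the coefficients of $q$ gives $\|q\|\le C\|\tilde q\|$. The filter $\tilde q$ annihilates $(z^j)$, so

$$(\tilde qy')_j=(qy)_{j+1}-z(qy)_j,\qquad\|D_d(y')\tilde q\|\le2\|D_{d-1}(y)q\|.$$

This proves the first inequality. Exchanging $y$ and $y'$ gives $\sigma_{m+1}(y)\le C\sigma_m(y')$, and the third follows.

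If $q(1)=1$, the filter $\tilde q/(1-z)$ is admissible in $G_{d,r}(y')$, and

$$\frac{(\tilde qy')_0}{1-z}=(qy)_0+\frac{(qy)_1-(qy)_0}{1-z}.$$

With $\Gamma=\|q\|+\|D_{d-1}(y)q\|$, we get $G_{d,r}(y')\le|(qy)_0|+\Gamma/w+(2\Gamma/w)^r$. Since $w\le2$ and $\Gamma\ge M^{-1/2}$, the second inequality follows. ∎

## III. TAIL OF THE ESTIMATOR

Lemmas 4-6 use only (5)-(7). Their constants depend only on $\alpha,\gamma,m,B,\mu_0$.

Given $r\in\{1,2\}$ and $x\ge1$, call a point $(A,z)$ of (6) *$x$-large* if

$$|A|>\epsilon x\quad\text{or}\quad|A|w>\epsilon x^{1/r}.$$

The constant ε is fixed by the next lemma. Write $\Delta U=(U_{j+1}-U_j)_{0\le j<M}$. The choice $q=1$ shows that $|U_0|+(1+\|\Delta U\|)^r$ dominates both $G_{d,r}$ and $\sigma_d$.

**Lemma 4.** If ε is small enough, then for $x\ge1$,

$$P\big(|U_0|+(1+\|\Delta U\|)^r>x\text{ and no point is }x\text{-large}\big)\le Cx^{-m\alpha}.$$

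**Proof.** We may assume that $x$ is large. The event then implies $|\sum Ag(z)|>cy$, either with $g=1$ and $y=x$, or with $g=z^j(z-1)$ for some $j<M$ and $y=x^{1/r}$. Here $c$ depends only on $M$.

On the event, this sum equals the sum $V$ restricted to $|Ag|\le b$, where $b=\epsilon y$. For $|\theta|=1$ and $t\ge0$, the exponential formula for Poisson sums and the symmetry of ν give

$$\log Ee^{t\,\mathrm{Re}(\theta V)/b}\le\int_{|Ag|\le b}\big(\cosh(t|Ag|/b)-1\big)\,d\nu\,d\mu\le e^t\int_{|Ag|\le b}\frac{|Ag|^2}{b^2}\,d\nu\,d\mu\le Ce^tb^{-\alpha}.$$

Take $e^t=y^\alpha$ and $\theta=\pm1,\pm i$. Markov's inequality gives $P(|V|>cy)\le C_\epsilon y^{-\alpha c/(2\epsilon)}$, which suffices for small ε. ∎

Large points will be removed by Lemma 3 and the Mecke formula [11, Theorem 4.1]. For a Poisson process Ξ of intensity χ and measurable $f\ge0$, this formula states that

$$E\sum_{s\in\Xi}f(s,\Xi\setminus\{s\})=\int Ef(s,\Xi)\,\chi(ds).$$

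**Lemma 5.** For $x\ge1$, we have $P(S>x)+P(S'>x)\le Cx^{-(m-1)\alpha}$.

**Proof.** Take $r=1$. The mean number of $x$-large points is at most $Cx^{-\alpha}$. Lemmas 3 and 4 and the Mecke formula give

$$P(\sigma_d>x)\le Cx^{-m\alpha}+Cx^{-\alpha}P(\sigma_{d-1}>x/C_0).$$

By induction, $P(\sigma_d>x)\le Cx^{-d\alpha}$ for $0\le d\le m$.

It remains to bound $P(\sigma_d<1/x)$ for $d\in\{m,m+1\}$. For a unit vector $q$, the characteristic function of $D_dq$ is

$$E\exp\Big(i\,\mathrm{Re}\sum_j\theta_j(D_dq)_j\Big)=\exp\Big(-C_\alpha\int|\theta(z)q(z)(z-1)|^\alpha d\mu\Big)\le e^{-c\|\theta\|^\alpha}.$$

The inequality follows from $\mu\ge\mu_0$ and compactness of the unit spheres, since a nonzero polynomial has finitely many zeros. So $D_dq$ has a density bounded uniformly in $q$, and $P(\|D_dq\|\le2/x)\le Cx^{-2(M-d)}$.

The entries of $D_d$ are stable with bounded scale. Hence its operator norm exceeds $x^{m-1}$ with probability at most $Cx^{-(m-1)\alpha}$. Outside this event, $\sigma_d<1/x$ implies $\|D_dq\|\le2/x$ for some $q$ in a fixed $x^{-m}$-net of the unit sphere. The net can be chosen with at most $(3x^m)^{2d+2}$ points. The union bound contributes at most

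$$Cx^{2m(d+1)-2(M-d)}\le Cx^{-2(m-1)}\le Cx^{-(m-1)\alpha}.\qquad∎$$

**Lemma 6.** Let $r\in\{1,2\}$ and $\kappa=\alpha+\gamma/r$.

(i) For $x>0$, we have $P(S^2G_{m,r}>x)\le Cx^{-\kappa}$.

(ii) If $r=2$ and $\int w^{-\gamma}d\mu<\infty$, then $E(S^2G_{m,2})^\kappa<\infty$.

**Proof.** Write $G_d=G_{d,r}$, $\lambda=\kappa-\alpha/r$ and $\kappa'=(\alpha+\gamma)^2/\alpha$. Then $\kappa'>\kappa$, and (5) reads $(m-1)\alpha\ge4\kappa'$.

For $x\ge1$ and $g\ge1/M$, let $\Psi_x(g)$ be the mean number of $x$-large points with $C_0w^{-r}g>x$. Then

$$\Psi_x(g)\le C\int_{w^r<C_0g/x}\big(x^{-\alpha}+w^\alpha x^{-\alpha/r}\big)\,d\mu. \tag{9}$$

Put $t=\min(1,g/x)$. On the domain of integration $w\le Ct^{1/r}$, so (7) bounds (9) by $Ct^{\gamma/r}(x^{-\alpha}+t^{\alpha/r}x^{-\alpha/r})$. Using $t\le1$ when $r=1$, and $1/x\le Mt$ when $r=2$, we obtain

$$\Psi_x(g)\le Cx^{-\alpha/r}\min(1,g/x)^\lambda. \tag{10}$$

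We first bound moments of order below κ. For $1\le d\le m$ and $0\le\theta\le\lambda$, Lemmas 3 and 4, the Mecke formula and (10) give

$$P(G_d>x)\le Cx^{-m\alpha}+E\Psi_x(G_{d-1})\le Cx^{-m\alpha}+Cx^{-\alpha/r-\theta}EG_{d-1}^\theta.$$

Start with $d=1$ and $\theta=0$. Induction shows that $G_d$ has bounded moments of every order below $\min(d\alpha/r,\kappa)$. In particular, $G_{m-1}$ has bounded moments of every order below κ.

Since $r\kappa^2<2(\alpha+\gamma)^2$, we have

$$\frac\lambda\kappa+\frac{2\kappa}{(m-1)\alpha}\le1-\frac\alpha{r\kappa}+\frac{\alpha\kappa}{2(\alpha+\gamma)^2}<1.$$

Hölder's inequality and Lemma 5 therefore yield

$$E\big[G_{m-1}^\lambda S'^{\,2\kappa}\big]\le C. \tag{11}$$

Now let $x\ge4$; smaller $x$ only affect the constant. By Lemma 5, $P(S^2>\sqrt x)\le Cx^{-\kappa'}$. If $S^2\le\sqrt x$ and $S^2G_m>x$, there is a power of two $b\in[1,\sqrt x]$ with $S^2\ge b$ and $G_m>x/(2b)$.

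Apply Lemmas 3 and 4 and the Mecke formula at each level $x/(2b)\ge1$. The terms from Lemma 4 add up to at most $Cx^{-m\alpha/2}\le Cx^{-\kappa'}$. Thus

$$P(S^2G_m>x)\le Cx^{-\kappa'}+\sum_{b\le\sqrt x}E\big[\Psi_{x/(2b)}(G_{m-1})\,\mathbf 1\{b\le C_0^2S'^2\}\big]. \tag{12}$$

By (10), $\Psi_y(g)\le Cy^{-\kappa}g^\lambda$. The sum in (12) is therefore at most $Cx^{-\kappa}E[G_{m-1}^\lambda S'^{2\kappa}]$, and (11) proves (i).

For (ii), we have $\lambda=(\alpha+\gamma)/2$, and integration of (9) gives

$$\int_1^\infty y^{\kappa-1}\Psi_y(g)\,dy\le C\int\Big[\Big(\frac g{w^2}\Big)^{\gamma/2}+w^\alpha\Big(\frac g{w^2}\Big)^\lambda\Big]d\mu\le Cg^\lambda\int w^{-\gamma}d\mu.$$

Multiply (12) by $x^{\kappa-1}$, integrate over $x\ge4$, and substitute $x=2by$ in each term of the sum. The result is finite by (11). ∎

**Theorem 1.**

(i) Under (h) and (5), for all $a\in\mathbb C$, $N\ge N_0$ and $x>0$,

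$$P_a(|\hat a_N-a|>xs_N)\le Cx^{-\alpha-\gamma/2}.$$

(ii) Instead of (h), assume (4) for some $p>\alpha$, and use $\gamma=2(p-\alpha)$ in (5). Then $\sup_aE_a|\hat a_{N_0}-a|^p<\infty$.

**Proof.** Part (i) follows from Lemmas 1, 2 and 6(i).

In (ii), $L=1$ and μ is the image of $\phi(u)du$ under $u\mapsto e^{iu}$. Since $w\ge2|u|/\pi$, condition (4) gives $\int w^{-\gamma}d\mu<\infty$. By Markov's inequality, (7) holds with $\mu_0=\mu$. Lemmas 2 and 6(ii) apply with $\kappa=p$. ∎

We now let the data determine the sample size. Given $N\ge N_0$ and $\Lambda\ge1$, double the record until $R$ is moderate:

$$T=2^{j^*}N,\qquad j^*=\min\{j\ge0:\ R_{2^jN}\le\Lambda\,2^{j/(2\alpha)}\}.$$

**Theorem 2.** Assume (h) with $\beta>-1/2$, and (5). For all $a\in\mathbb C$, $N\ge N_0$ and $x>0$,

$$E_aT\le(1+C\Lambda^{-2\alpha-\gamma})N,\qquad P_a(|\hat a_T-a|>xs_N)\le C(\Lambda/x)^{\alpha+\gamma},$$

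where $C$ does not depend on Λ.

**Proof.** The third inequality of Lemma 2 and Lemma 6 with $r=2$ give

$$P_a(j^*>j)\le C\Lambda^{-2\alpha-\gamma}\,2^{-j(1+\gamma/(2\alpha))}.$$

Since $E_aT=N+\sum_{j\ge0}2^jN\,P_a(j^*>j)$, the first claim follows.

On $\{j^*=j\}$, the second inequality of Lemma 2 gives

$$|\hat a_T-a|\le C\Lambda s_N\,2^{-j(\gamma-1/2)/\alpha}\,SG_{m,1},$$

where $S$ and $G_{m,1}$ correspond to the sample size $2^jN$. By Lemma 6 with $r=1$ and a union bound,

$$P_a(|\hat a_T-a|>xs_N)\le C(\Lambda/x)^{\alpha+\gamma}\sum_{j\ge0}2^{-j(\gamma-1/2)(\alpha+\gamma)/\alpha}.$$

The series converges because $\gamma>1/2$. ∎

## IV. LOWER BOUNDS

In this section the estimators may depend on α and φ. Let $e_v$ be the vector of values of $e^{itv}$ at the observation instants. Let $d_{TV}$ be the total variation distance, that is, the largest difference between the probabilities of an event. Under (h), put

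$$\phi_0(u)=\tfrac12c_1|u|^\beta\,\mathbf 1\{|u|\le\delta\}.$$

We first show that a small slope or curvature cannot be detected, uniformly in $N$.

**Lemma 7.** Let $Z^0$ be the vector of values at $0,\dots,N-1$ of a process (1) with density $\phi_0$. There is $\epsilon_0>0$, independent of $N$, such that $d_{TV}(Z^0,Z^0+g)\le1/4$ whenever $|v|\le\delta/(4N)$ and one of the following holds:

(i) $g=A(e_v-e_0)$ and $|A|N|v|\le\epsilon_0s_N$;

(ii) $g=A(e_v+e_{-v}-2e_0)$ and $|A|(Nv)^2\le\epsilon_0s_N$.

**Proof.** We use Videnskii's inequalities [12, Section 5.1]. For $0<\rho<\pi$ and a trigonometric polynomial $Q$ of degree at most $n$,

$$\max_{|u|\le\rho/2}|Q'|\le C_\rho n\max_{|u|\le\rho}|Q|,\qquad\max_{|u|\le\rho}|Q'|\le C_\rho n^2\max_{|u|\le\rho}|Q|. \tag{13}$$

*Derivative bounds.* Fix an even integer $\ell\ge3/\alpha$ and put $\omega(u)=1+N|u|$. For $F(u)=\sum_{n=0}^{N-1}f_ne^{inu}$, define

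$$\|F\|_*=\max_{|u|\le\delta}\omega(u)^{-\ell}|F(u)|.$$

The Jackson kernel $J(u)=\big(\sin(Nu/2)/(N\sin(u/2))\big)^\ell$ satisfies $J(0)=1$, $J'(0)=0$ and $|J''(0)|\le CN^2$. Also $|J|\le C\omega^{-\ell}$ on $[-\pi,\pi]$.

For $|u_0|\le\delta$, the polynomial $Q(u)=F(u)J(u-u_0)$ has degree at most $CN$. Since $\omega(u)\le\omega(u_0)\omega(u-u_0)$, it is bounded on $[-\delta,\delta]$ by $C\omega(u_0)^\ell\|F\|_*$.

Use the first inequality of (13) when $|u_0|\le\delta/2$. Otherwise use the second, noting that $N\le C\omega(u_0)$. As $Q'(u_0)=F'(u_0)$, both cases give

$$|F'(u_0)|\le CN\omega(u_0)^{\ell+1}\|F\|_*. \tag{14}$$

Applying the first inequality twice also gives $|F''(u_0)|\le CN^2\|F\|_*$ for $|u_0|\le\delta/(4N)$. Now $\sum f_ng_n$ equals $A(F(v)-F(0))$ in case (i), and $A(F(v)+F(-v)-2F(0))$ in case (ii). In both cases,

$$\Big|\sum f_ng_n\Big|\le C\epsilon_0s_N\|F\|_*. \tag{15}$$

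*A sampling inequality.* We use the conditionally Gaussian form of the LePage series [3], [4]:

$$Z^0=\sum_lb_l\zeta_le_{v_l}.$$

The $\zeta_l$ are independent standard complex Gaussian variables. The points $(b_l,v_l)$ form an independent Poisson process of intensity $cb^{-\alpha-1}db\,\phi_0(v)dv$ on $(0,\infty)\times\mathbb R$.

For $1\le j\le N$, divide each of the two intervals $(j-1)\delta/N\le\pm u\le j\delta/N$ into $Kj$ equal cells. On these intervals $\delta j\le\omega\le2j$. By (14), the integer $K$ can be fixed, independently of $N$, so that

$$|F(u)-F(u')|\le\tfrac12\omega(u)^\ell\|F\|_* \tag{16}$$

whenever $u$ and $u'$ lie in the same cell.

A cell of index $j$ has $\phi_0$-mass at least $cN^{-\gamma}j^{\beta-1}\ge cN^{-\gamma}j^{-2}$. The probability that it contains no $v_l$ with $b_l\ge\theta s_Nj^{-\ell}$ is therefore at most $\exp(-c\theta^{-\alpha}j)$. Choose $\theta>0$ so small that

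$$\sum_{j\ge1}2Kj\exp(-c\theta^{-\alpha}j)\le1/8.$$

With probability at least $7/8$, every cell contains such a point. On this event, (16) gives, simultaneously for all $F$,

$$s_N\|F\|_*\le C\sup_lb_l|F(v_l)|\le C\Big(\sum_lb_l^2|F(v_l)|^2\Big)^{1/2}. \tag{17}$$

*Comparison of the laws.* Given the points, $Z^0$ is a circular Gaussian vector with some covariance Σ. The last sum in (17) is the conditional variance of $\sum f_nZ^0_n$. By (15), (17) and duality, $g=\Sigma^{1/2}g'$ with $\|g'\|\le C\epsilon_0$.

On the event above, the conditional laws of $Z^0$ and $Z^0+g$ are thus within $C\epsilon_0$ in total variation. Choose $\epsilon_0$ with $C\epsilon_0\le1/8$. ∎

The next lemma exchanges a sinusoid for its mirror image, which has the same slope at time zero and the opposite value.

**Lemma 8.** Suppose that the observation is $ae_0+W+\sum_{(A,v)\in\Pi}Ae_v$, where Π is a Poisson process independent of $W$. Suppose that its intensity χ has finite mass $|\chi|$ and bounded support, and is invariant under $(A,v)\mapsto(-A,-v)$. Assume that

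$$d_{TV}\big(W,\ W+A(e_v+e_{-v}-2e_0)\big)\le1/2\qquad\chi\text{-almost everywhere}.$$

Then, for every estimator $\tilde a$ and every nondecreasing $\psi:[0,\infty)\to[0,\infty)$,

$$\sup_aE_a\psi(|\tilde a-a|)\ge\tfrac14e^{-|\chi|}\int\psi(|A|)\,d\chi.$$

**Proof.** Put $f(a,A,v)=P(|\tilde a(ae_0+Ae_v+W)-a|\ge|A|)$. Restricting to the event that Π has exactly one point gives

$$E_a\psi(|\tilde a-a|)\ge e^{-|\chi|}I(a),\qquad I(a)=\int\psi(|A|)f(a,A,v)\,d\chi.$$

The vectors $ae_0+Ae_v$ and $(a+2A)e_0-Ae_{-v}$ differ by $A(e_v+e_{-v}-2e_0)$. The open discs of radius $|A|$ centered at $a$ and $a+2A$ are disjoint. Hence

$$f(a,A,v)+f(a+2A,-A,-v)\ge1/2.$$

Integrate this against $\psi(|A|)d\chi$ and average over $a$ in a disc whose radius tends to infinity. The translation by $2A$ changes the average by $o(1)$. By the invariance of χ, we obtain $2\sup_aI(a)\ge\frac12\int\psi(|A|)d\chi$. ∎

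**Theorem 3.**

(i) Under (h), for all $N\ge1$, $x\ge1$ and every estimator based on $X_0,\dots,X_{N-1}$,

$$\sup_{a\in\mathbb C}P_a(|\tilde a-a|>xs_N)\ge cx^{-\alpha-\gamma/2}.$$

(ii) Under (h), for all $N\ge1$, $x\ge1$, every stopping rule with $\sup_aE_aT\le2N$ and every estimator based on $X_0,\dots,X_{T-1}$,

$$\sup_{a\in\mathbb C}P_a(|\tilde a-a|>xs_N)\ge cx^{-\alpha-\gamma}.$$

(iii) Let $p>\alpha$ and $\phi_*(u)=\min(\phi(u),\phi(-u))$. If $\int|u|^{-2(p-\alpha)}\phi_*(u)du=\infty$, then every estimator based on a fixed finite set of real instants satisfies $\sup_{a\in\mathbb C}E_a|\tilde a-a|^p=\infty$.

**Proof.** For (i) and (ii), work with the first $8N$ observations. Write $Z=Z^0+Z^1+Z^2$, with independent terms of densities $\phi_0$, $\phi_0$ and $\phi-2\phi_0$. Take $r=2$ for (i) and $r=1$ for (ii). Let Π consist of the Poisson points of $Z^1$ such that

$$2xs_N<|A|\le3xs_N,\qquad|v|\le\frac{\eta}{8Nx^{1/r}}, \tag{18}$$

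and let $W=Z-\sum_\Pi Ae_v$. Then $W$ is independent of Π, and is the sum of $Z^0$ and an independent vector. The bounds of Lemma 7 therefore hold for $W$.

For $\eta\le\delta/4$, the intensity of Π has mass

$$|\chi|=c\,\eta^\gamma x^{-\alpha-\gamma/r}.$$

On (18) we have $|A|(8N|v|)^r\le3\eta^rs_N$. Fix η, independently of $N$ and $x$, so that $|\chi|\le1/8$ and Lemma 7 applies with sample size $8N$.

i) Apply Lemma 8 with $\psi(t)=\mathbf 1\{t>xs_N\}$.

ii) We may suppose that the supremum in question is at most $1/8$. Let $\mathcal E_b$ be the set of values of the first $8N$ observations for which $T\le8N$ and $|\tilde a-b|\le xs_N$. By Markov's inequality, $P_b(\mathcal E_b)\ge5/8$ for every $b$. Since $P(\Pi\ne\emptyset)\le1/8$, it follows that $P(be_0+W\in\mathcal E_b)\ge1/2$.

Take $b=A$, with $(A,v)$ in (18). Lemma 7(i) gives $P(Ae_v+W\in\mathcal E_A)\ge1/4$. On $\mathcal E_A$ we have $|\tilde a|>xs_N$. Restricting to the event that Π has exactly one point, we obtain

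$$P_0(|\tilde a|>xs_N)\ge\tfrac14|\chi|e^{-|\chi|}\ge cx^{-\alpha-\gamma}. \tag{19}$$

iii) Use the same decomposition with $\phi_*/2$ in place of $\phi_0$. We may assume that the instants are distinct. A nonzero exponential sum has isolated zeros, so the characteristic function of $Z^0$ is at most $e^{-c\|\theta\|^\alpha}$. Hence $Z^0$ has a density, and its law is continuous in total variation under translation.

Let Π consist of the points of $Z^1$ with $1<|A|\le\min(n,\eta/v^2)$. Since $\|A(e_v+e_{-v}-2e_0)\|\le C|A|v^2$, Lemma 8 applies for a small η independent of $n$. Moreover $|\chi|\le\int\phi$. Take $\psi(t)=t^p$ and let $n\to\infty$. This gives

$$\sup_aE_a|\tilde a-a|^p\ge c\int\big((\eta/v^2)^{p-\alpha}-1\big)_+\phi_*(v)\,dv=\infty.\qquad∎$$

Theorems 1-3 prove (2), (3) and the criterion (4). For (3), choose Λ in Theorem 2 so that $E_aT\le2N$.

**Corollary 1.** Assume (h), and let $N\ge N_0$ and $p>0$.

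(i) With $N$ consecutive observations, $\inf_{\tilde a}\sup_aE_a|\tilde a-a|^p$ is of order $N^{-p\gamma/\alpha}$ if $p<\alpha+\gamma/2$, and is infinite otherwise.

(ii) If $\beta>-1/2$, the same holds for stopping rules with $\sup_aE_aT\le2N$, with $\alpha+\gamma$ in place of $\alpha+\gamma/2$.

**Proof.** The upper bounds follow by integrating Theorems 1(i) and 2. The matching orders follow from Theorem 3 with $x=1$. For $p\ge\alpha+\gamma/2$, Theorem 3(iii) gives the infinite risk in (i).

In (ii), a bounded $p$-th moment makes the supremum in Theorem 3(ii) at most $1/8$ for all large $x$. Then (19) holds for all large $x$, which forces $p<\alpha+\gamma$. ∎

## V. CONCLUSION

The heavy tail in the estimation of a complex additive constant is partly removable and partly intrinsic. Under (h), the optimal tail exponent is:

- α for linear estimators;
- $\alpha+(1+\beta)/2$ for arbitrary estimators with a sufficiently large fixed sample;
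- $\alpha+1+\beta$ for sequential estimators, when $\beta>-1/2$.

For the index α=1.7 simulated in [5], and a density with β=0, these values are 1.7, 2.2 and 2.7. The estimator (8) then has a mean square error of the optimal order $N^{-2/\alpha}$, while that of every Jackson average is infinite. By Theorem 2, the last exponent costs an arbitrarily small relative increase in the mean sample size.

Some cases remain open. We have not optimized $N_0$, and we do not determine the exponent for very small samples or the sequential exponent for $\beta\le-1/2$. Our lower bounds also use the fact that $a$ ranges over $\mathbb C$. If $a$ is known to be real, the upper bounds remain valid but may not be sharp. The case where only the real part of the signal is recorded is not treated.
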